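\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{aux}{Lemma}
\renewcommand{\theaux}{B.\arabic{aux}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\fs}{f^\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf Multi-Agent Submodular Maximization in Few Consensus Rounds, Regardless of the Number of Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
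\maketitle

\begin{abstract}
In sensor dispatch and related tasks, each of $N$ agents chooses one policy from a private set, and the team wants to maximize a monotone submodular utility. On a communication graph of diameter $d$, the maximum consensus algorithm of Rezazadeh and Kia reaches the ratio $1-1/\e-\varepsilon$ in $O(N^2d/\varepsilon)$ rounds. We give a polynomial-time algorithm that needs $O(d\log^3N/\varepsilon^2)$ rounds, with each agent announcing one policy every $d$ rounds. For fixed $\varepsilon$ and with longer announcements, $O(d\log N)$ rounds suffice deterministically, and $O(d\log N/\log\log N)$ rounds suffice for coverage utilities. Neither the number of rounds nor the number of announced policies depends on the size of the policy sets. A worst-case example shows that the bound for coverage utilities is optimal.
\end{abstract}

\section{Introduction}
Teams of mobile sensors are often dispatched by planning over a discrete space. Each agent selects a location or a route, and the team is rewarded for what it observes. Because repeated observations add little, the task takes the form
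\begin{equation}\label{eq:intro}
\max_{\cS\in\mathcal I}f(\cS),
\end{equation}
where $f$ is monotone and submodular and the partition matroid $\mathcal I$ allows one policy per agent. The total number $n$ of policies can be far larger than the number $N$ of agents. For routes, $\log n$ grows linearly with the route length.

The sequential greedy algorithm attains half of the optimum of~\eqref{eq:intro}~\cite{FNW}. The continuous greedy algorithm attains $1-1/\e$~\cite{V}, which is the best ratio possible with polynomially many value queries~\cite{MSV}. Robey et al.~\cite{Robey} decentralized it by average consensus. Rezazadeh and Kia~\cite{RK} used sampling and maximum consensus. Their main theorem states that $T$ rounds on a graph of diameter $d$ give, with a probability controlled by the sample size, the expected ratio
\begin{equation}\label{eq:RK}
\Big(1-\frac1\e\Big)\Big(1-\frac{2N^2d+N^2/2+N}{T}\Big).
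\end{equation}
Their extension to curvature and larger budgets~\cite{RK2} has the same quadratic loss. An attractive feature of~\eqref{eq:RK} is that it does not involve $n$.

Faster methods fall into two groups. Those in the first group let the agents act one at a time, as in the Poisson swap process of~\cite{GKSS} and the $O(1/\varepsilon)$-pass streaming algorithm of~\cite{HMM}. Carrying the memory of the latter around a spanning tree gives $1-1/\e-\varepsilon$ in $O(N/\varepsilon)$ rounds. This is the best earlier bound known to us in which neither the rounds nor the number of transmitted policies depend on $n$. The methods in the second group act in parallel but depend on $n$. They take a number of query rounds polylogarithmic in $n$~\cite{BRS,CQ,ENV}, or transmit $n^{\Omega(1/r)}$ elements in $r$ rounds~\cite{KMVV,AK}. Closest to our work, Assadi and Khanna~\cite{AK} study maximum coverage by $k$ sets with a coordinator. With communication essentially independent of the number of sets, they lose a factor $O(rk^{1/(r+1)})$ in $r$ rounds, which is at best logarithmic. They also show that a constant factor then requires $\Omega(\log k/\log\log k)$ rounds.

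In this paper we show that the optimal ratio, independence of $n$, and a polylogarithmic dependence on $N$ can be had together. The table lists the cost of reaching $1-1/\e-\varepsilon$. The last two rows are for fixed $\varepsilon$.
\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
 & Utility & Rounds & Policies announced per agent\\\hline
\cite{RK} & any & $O(N^2d/\varepsilon)$ & $O(N^2d/\varepsilon)$\\
Theorem~\ref{thm:main} & any & $O(d\log^3N/\varepsilon^2)$ & $O(\log^3N/\varepsilon^2)$\\
Theorem~\ref{thm:det} (deterministic) & any & $O(d\log N)$ & $O(N\log^2N)$\\
Theorem~\ref{thm:cov} & coverage & $O(d\log N/\log\log N)$ & $N^{O(1)}$\\\hline
\end{tabular}
\end{center}
On suitable graphs, any constant ratio requires $\Omega(d\log(N/d)/\log\log(N/d))$ rounds, even for coverage (Theorem~\ref{thm:lower}). Hence for $d\le N^{1-\Omega(1)}$ the last row is optimal, and the third row is optimal up to a factor $O(\log\log N)$. Our main new tool measures the redundancy among an agent's own policies through $f$ itself, at $O(\log N)$ scales. This measure replaces the count of remaining candidates, through which $\log n$ enters earlier parallel analyses.

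Sections~\ref{sec:notation}--\ref{sec:problem} fix the notation, background and model. Section~\ref{sec:main} presents the algorithms and Section~\ref{sec:example} the worst-case example. The proofs are in Appendix~A, and the auxiliary results they use are in Appendix~B.

\section{Notation}\label{sec:notation}
For a set function $\phi$ we write $\phi(\cX|\cY)=\phi(\cX\cup\cY)-\phi(\cY)$, and we omit braces around singletons. A \emph{list} is a sequence $v_1,\dots,v_M$, possibly with repetitions. If $M=2^L$ and $0\le\ell\le L$, its positions split into consecutive \emph{blocks} of length $2^\ell$. We denote by $\cB_\ell(j)$ the set of entries in the block containing position $j$, and by $\cB^-_\ell(j)$ the set of entries at the positions of that block that precede $j$.

\section{Submodular Functions}
A \emph{utility} is a set function $\phi$ on a finite ground set that is normalized ($\phi(\emptyset)=0$), monotone increasing and submodular. For a utility, $\phi(\cX|\cY)$ is nonnegative, subadditive in $\cX$ and nonincreasing in $\cY$. We write $\psi\preceq\phi$ if $\psi(\cX|\cY)\le\phi(\cX|\cY)$ for all $\cX,\cY$, that is, if $\phi-\psi$ is monotone increasing.

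In a \emph{coverage utility}, each policy covers a subset of a finite set $\cU$ of points with weights $w_u\ge0$, and the value of a set of policies is the total weight covered. The sensor placement example of~\cite{RK} is of this kind.

We use the rounding argument of~\cite{V,RK} in the following form.
\begin{lem}\label{lem:round}
Let $f$ be a utility, $\cY$ a random set, and $p_1,\dots,p_k$ policies with $1\le k\le q$. Let $E_1,\dots,E_k$ be events of probability $1/q$ such that $\E[f(p_s|\cY)\mid E_s]\le\E f(p_s|\cY)$. Then
\[
\E f(\cY\cup\{p_s:E_s\text{ occurs}\})\le\frac1k\sum_{s=1}^k\E f(\cY\cup p_s).
\]
\end{lem}
\begin{proof}
By subadditivity, the left side is at most $\E f(\cY)+\frac1q\sum_s\E f(p_s|\cY)$.
\end{proof}

\section{Problem Statement}\label{sec:problem}
The agents $\cA=\{1,\dots,N\}$, $N\ge2$, are the nodes of a connected undirected graph of diameter $d$, and they know $N$ and $d$. Agent $i$ owns a finite nonempty policy set $\cP_i$. These sets are disjoint, and their union $\cP$ has $n$ elements. Given a utility $f$ on $\cP$, the problem is
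\begin{equation}\label{eq:problem}
\max f(\cS)\quad\text{s.t.}\quad|\cS\cap\cP_i|\le1,\quad i\in\cA.
\end{equation}
We fix an optimizer $\cS^\star=\{o_1,\dots,o_N\}$ with $o_i\in\cP_i$, and assume $\fs=f(\cS^\star)>0$.

The policy sets are private: an agent can query $f$ on sets consisting of its own policies and those it has received. In each \emph{round}, every agent computes and then sends a message to its neighbors. After $T$ rounds each agent selects one of its policies, and $\bar\cP$ denotes the set of selections.

Our algorithms work in \emph{stages} of $d$ rounds. At the start of a stage each agent announces some of its policies. The agents then repeatedly take the union of their own and their neighbors' information sets, which is maximum consensus on the indicator vectors. At the end of the stage everyone knows all the announcements.

\section{Polynomial-time distributed algorithms with few consensus rounds}\label{sec:main}
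Our main algorithm is Algorithm~\ref{alg:main}, and its guarantee is Theorem~\ref{thm:main}. We first isolate the loss that is caused by simultaneous moves.

\subsection{A short overview of the simultaneous continuous greedy process}
Suppose that in stage $t\in\{0,\dots,R-1\}$ each agent $i$ announces one policy $p_{i,t}$. Form $\cR_t$ by keeping each announcement made before stage $t$ independently with probability $1/R$. With expectations over these coins only, define
\[
F_t=\E f(\cR_t),\qquad\phi_t(\cX)=\E f(\cX|\cR_t),\qquad D_t=\phi_t-\phi_{t+1}.
\]
Define $\psi_{i,t}$ in the same way as $\phi_t$, but with $p_{1,t},\dots,p_{i-1,t}$ added to the announcements. Then $\phi_{t+1}\preceq\psi_{i,t}\preceq\phi_t\preceq f$ are utilities, and
\begin{equation}\label{eq:gain}
F_{t+1}-F_t=\frac1R\sum_{i\in\cA}\psi_{i,t}(p_{i,t}),\qquad 0\le D_t(\cX)\le F_{t+1}-F_t.
\end{equation}
The last inequality holds because $\E f(\cX\cup\cR_{t+1})\ge\E f(\cX\cup\cR_t)$.

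Agent $i$ can estimate $\phi_t$, but its contribution is measured by $\psi_{i,t}$, which it does not yet know. If everyone maximizes $\phi_t$, the agents may collide on equivalent policies stage after stage. The analysis in~\cite{RK} controls this effect by taking very small steps. We change the choice of policy instead.

\subsection{Design and analysis of the distributed process}
Let $L=\lceil\log_2N\rceil$ and $M=2^L$. Agent $i$ keeps a private memory $\cZ_1\subseteq\dots\subseteq\cZ_L\subseteq\cP_i$. In stage $t$ it builds a list $v_1,\dots,v_M$ from left to right, using at position $j$ the score
\begin{equation}\label{eq:score}
s_j(v)=\phi_t(v)-\sum_{\ell=1}^L\Big[\phi_t(v|\cZ_\ell)-\phi_t\big(v|\cZ_\ell\cup\cB^-_\ell(j)\big)\Big].
\end{equation}
The sum penalizes, at every scale, the overlap with earlier entries that the memory does not already account for. Only one entry of the list is announced.

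\begin{algorithm}[ht]
\caption{Continuous greedy with multiscale memory, at agent $i$, with parameter $\beta\in(0,1]$.}\label{alg:main}
\begin{algorithmic}[1]
\State $\cZ_1,\dots,\cZ_L\gets\emptyset$
\For{$t=0,\dots,R-1$}
\For{$j=1,\dots,M$}
\State Estimate $s_j$ by replacing $\phi_t$ with the average of $f(\cdot|\cR_t)$ over $K_i$ fresh samples.
\State Let $v_j\in\cP_i$ maximize the estimate.
\EndFor
\State Draw $J$ uniformly from $\{1,\dots,M\}$ and announce $p_{i,t}=v_J$.
\State With probability $\beta$, using one coin, set $\cZ_\ell\gets\cZ_\ell\cup\cB_\ell(J)$ for all $\ell$.
\State Run $d$ rounds of maximum consensus.
\EndFor
\State Select one of $p_{i,0},\dots,p_{i,R-1}$ uniformly at random.
\end{algorithmic}
\end{algorithm}

The next lemma shows that the average score of the list is actually earned, whatever the other agents do, unless their moves devalue the memory or bring the team a large gain.

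\begin{lem}\label{lem:list}
Let $\psi\preceq\phi_t$ be a utility and $D=\phi_t-\psi$. Every list and every nested memory satisfy
\[
\frac1M\sum_{j=1}^M\psi(v_j)\ge\frac1M\sum_{j=1}^Ms_j(v_j)-\sum_{\ell=1}^L2^{-\ell}D(\cZ_\ell)-\frac{D(\cP)}M.
\]
\end{lem}

The parameter $\beta$ balances two losses. A memory that is rarely updated has little value to lose. A memory that is often updated soon removes the penalty on any fixed policy. Let $\cZ^t_\ell$ denote the memory at the start of stage $t$.

\begin{prop}\label{prop:memory}
Let the agents follow Algorithm~\ref{alg:main}. Fix an agent $i$, a policy $o\in\cP_i$ and a number $\omega\in(0,\fs]$. Let $\Delta_t=\phi_t(o)-\frac1M\sum_js_j(o)\ge0$ be the average penalty of $o$ in stage $t$, and let $\gamma_t=\omega/\max\{\omega,\phi_t(o)\}$. Then
\begin{subequations}
\begin{align}
\E\sum_t\sum_{\ell=1}^L2^{-\ell}D_t(\cZ^t_\ell)&\le\beta L\,\E\sum_t\psi_{i,t}(p_{i,t}),\label{eq:memA}\\
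\E\sum_t\gamma_t\Delta_t&\le\frac L\beta\,\omega\Big(1+\ln\frac\fs\omega\Big).\label{eq:memB}
\end{align}
\end{subequations}
\end{prop}

\begin{thm}[Suboptimality gap of Algorithm~\ref{alg:main}]\label{thm:main}
Let $f$ be any utility, let $R\ge1$, and let $K_i=\lceil2(L+1)^2N^2R^2\ln(2|\cP_i|)\rceil$. After $T=Rd$ rounds, in which each agent announces $R$ policies, Algorithm~\ref{alg:main} satisfies
\[
\E f(\bar\cP)\ge\Big(1-\frac1\e-\frac{L(1+\ln N)}{\beta R}-\min\Big\{\beta L,\frac NR\Big\}-\frac2R\Big)\fs.
\]
In particular, if $R\ge1+\ln N$ and $\beta=\sqrt{(1+\ln N)/R}$, the ratio is at least
\[
1-\frac1\e-2\lceil\log_2N\rceil\sqrt{\frac{d\,(1+\ln N)}T}-\frac{2d}T.
\]
\end{thm}

The expectation includes the sampling, so there is no separate failure probability. Agent $i$ makes $O(RNLK_i|\cP_i|)$ queries. The choice $\beta=1$ gives a loss of $O(Nd/T)$, so the order of the loss in~\eqref{eq:RK} is improved for very large $T$ as well.

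\begin{rem}[Unreliable links]
The graph enters our upper bounds only through the fact that announcements reach everyone within a stage. They therefore hold on directed or time-varying graphs, and under message dropout, if $d$ is a known bound on the flooding time.
\end{rem}

\subsection{A deterministic process with logarithmically many stages}\label{sec:det}
If the agents announce whole lists, randomness is unnecessary and $O(\log N)$ stages suffice for fixed accuracy. The outer procedure below combines known devices: a common greedy step on locally chosen elements~\cite{MKSK,AK}, correlated sampling with few outcomes~\cite{BF}, replacement by much better elements~\cite{CK}, and decreasing thresholds~\cite{BV}. The new parts are the lists and Lemma~\ref{lem:exhaust}.

Fix an integer $q\ge10$. In this subsection let
\[
\theta=1-1/q,\qquad L=\lceil\log_2(2q^2N)\rceil,\qquad M=2^L,\qquad H=2^{8q}(L+3).
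\]
Let $\cQ_i=\cP_i\times\{1,\dots,q^2\}$ be the set of \emph{colored} policies of agent $i$, and let $\cQ=\bigcup_i\cQ_i$. Let $\Gamma$ contain each color independently with probability $1/q$. For $\cS\subseteq\cQ$, let $\cS_\Gamma$ be the set of policies that appear in $\cS$ with a color in $\Gamma$, and put
\[
g(\cS)=\E f(\cS_\Gamma),\qquad m_i(\cS)=\max_{v\in\cQ_i}g(v|\cS).
\]
The utility $g$ can be evaluated exactly with $2^{q^2}$ queries. All agents maintain the same set $\cS\subseteq\cQ$, initially empty. Each stage has two steps.

\emph{Announcement.} Agent $i$ announces an element attaining $m_i(\cS)$. It also considers each positive threshold $\tau=m_i(\emptyset)\theta^k$ with $0\le k\le\lceil q\ln(q^2N)\rceil$. The \emph{candidates} for $\tau$ are the $v\in\cQ_i$ with $g(v|\cS)\ge\tau$. If there is a candidate and $g(\cS)\le(M-1)\tau$, the agent defines
\begin{equation}\label{eq:trunc}
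\varphi_\cS(\cX)=\min\Big\{M-\frac{g(\cS)}\tau,\ \min_{\cY\subseteq\cX}\Big(\frac{g(\cY|\cS)}\tau+|\cX\setminus\cY|\Big)\Big\},\qquad\cX\subseteq\cQ_i.
\end{equation}
It then announces a list $v_1,\dots,v_M$ in which each $v_j$ maximizes $\sum_{\ell=0}^L\varphi_\cS(v|\cB^-_\ell(j))$ over the candidates. Evaluating~\eqref{eq:trunc} is a submodular minimization, which takes polynomial time~\cite{GLS}.

\emph{Acceptance.} Everyone scans the announced elements in the same order. An element $v\in\cQ_i$ is added to $\cS$ if its current \emph{gain} $g(v|\cS)$ exceeds the current \emph{bar} of agent $i$.

The bars follow this schedule.
\begin{enumerate}
\item The opening phase has $H$ stages. The bar of agent $i$ is $q$ times the sum of the gains of its elements accepted so far. Let $\kappa_i=m_i(\cS)$ at the end of this phase. The next announcement makes $\kappa_i$ known to all.
\item There follow $q-1$ passes. A pass has $q^3$ periods of $H$ stages each, indexed in order by $a=q^3-1,\dots,0$. In period $a$ the bar is $a\kappa_i/q^3$. Once an element of agent $i$ is accepted, its bar is infinite for the rest of the pass.
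\end{enumerate}
Finally, each agent keeps its last accepted element of the opening phase and all its elements from the passes. The set $\cS'$ of kept elements is rounded by Lemma~\ref{aux:color}(b), which needs no communication.

\begin{lem}\label{lem:exhaust}
Suppose that, for $H$ consecutive stages, every element $v$ announced by agent $i$ satisfies $g(v|\cS)\le b$ at the end of the stage in which it is announced. Then after these stages
\[
\theta^2m_i(\cS)\le\max\{b,\ \fs/(q^2N)\}.
\]
\end{lem}
Thus a bound on the announced policies extends to all the policies of the agent, however many there are.

\begin{thm}[Deterministic guarantee]\label{thm:det}
For every utility $f$, this process ends within $q^4Hd=2^{O(q)}d\log N$ rounds and satisfies $f(\bar\cP)\ge(1-1/\e-9/q)\fs$. Each agent announces $O(q^3N\log(qN))$ elements per stage and runs in time $2^{O(q^2)}n^{O(1)}$.
\end{thm}

\subsection{A process with sublogarithmically many stages for coverage utilities}\label{sec:cov}
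For a coverage utility, collisions can be limited point by point. We give each agent a share of each point and rescale the shares, in the spirit of matrix scaling~\cite{SK}. A share may grow by more than a constant factor per stage. A similar trade-off underlies the $\log/\log\log$ bound for distributed vertex cover in~\cite{BCS}.

For $R\ge1$ stages, let
\[
\lambda=2+\ln(2NR),\qquad\eta=\tfrac12\ln\lambda,\qquad\underline\pi=\frac1{2NR\,\e^\eta},\qquad M=\lceil2NR/\underline\pi\rceil.
\]
For each point $u$, all agents maintain a residual $\rho_u$, initially $1$, and shares $\pi_{iu}$, initially $1/N$. Given a list of $M$ policies of agent $i$, let $x_{iu}$ be the fraction of its entries that cover $u$. With $\ln_+z=\ln\max\{1,z\}$, put
\[
a_{iu}=\min\{\eta\rho_u,\ \ln_+(x_{iu}/\pi_{iu})\},\qquad c_i(p)=\sum_{u\text{ covered by }p}w_u(\eta\rho_u-a_{iu}).
\]
Let $\mu_i=\max_{p\in\cP_i}f(p)$. In each stage agent $i$ starts from any list. While some entry $v$ and some $p\in\cP_i$ satisfy $c_i(p)>c_i(v)+\mu_i/(NR)$, it replaces that entry by $p$ and recomputes $c_i$. It then announces the list. Everyone computes
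\[
y_u=\sum_i\min\{x_{iu},\pi_{iu}\e^{\eta\rho_u}\},\qquad z_u=\sum_i\pi_{iu}\e^{a_{iu}},
\]
and updates
\begin{equation}\label{eq:shares}
\rho_u\gets\rho_u\e^{-y_u/R},\qquad\pi_{iu}\gets\frac{\pi_{iu}\e^{a_{iu}}+1/(NR)}{z_u+1/R}.
\end{equation}
At the end, each agent independently selects a uniformly random entry of its $R$ lists.

\begin{thm}[Guarantee for coverage utilities]\label{thm:cov}
For a coverage utility, after $T=Rd$ rounds this process satisfies
\[
\E f(\bar\cP)\ge\Big(1-\frac1\e-\frac{4\lambda}{R\ln\lambda}\Big)\fs.
\]
Thus $O\big(\frac d\varepsilon\log\frac N\varepsilon\big/\log\log\frac N\varepsilon\big)$ rounds give the ratio $1-1/\e-\varepsilon$ for $\varepsilon\le1/2$. The running time is polynomial in $n$, $R$ and $|\cU|$.
\end{thm}

\begin{rem}[Value queries suffice]
The state at a point depends only on which announced policies cover it. An agent therefore needs only the weights of the cells in the Venn diagram of its own and the announced policies. These weights are determined by $f$ through inclusion--exclusion, and can be recovered with $O(n|\cU|)$ value queries~\cite{CH}.
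\end{rem}

\section{A Worst-Case Example}\label{sec:example}
The following example adapts the recursive hiding construction of Assadi and Khanna~\cite{AK} to problem~\eqref{eq:problem} on a graph.

Fix integers $C\ge2$ and $r,W\ge1$, and let $b=C^2r$. An instance of depth $k\le r$ has agents $\{1,\dots,b\}^k$, each with policies indexed by $\{1,\dots,W\}^k$. Its utility is $f=V_k(1-h)$, where $V_k=(b+C-1)^k$. At depth $0$ there is a single policy $p$, with $h(\emptyset)=1$ and $h(p)=0$.

At depth $k\ge1$, group $a$ consists of the agents with first coordinate $a$. The policies of this group with first coordinate $j$ form an instance of depth $k-1$, with function $h_{a,j}$. The group has a uniformly random \emph{key} $j_a\in\{1,\dots,W\}$. The instance $(a,j_a)$ has its own independent random keys, while all keys in the other instances equal $1$. We set
\begin{equation}\label{eq:hard}
Q_a=\prod_{j\ne j_a}\frac{C-1+h_{a,j}}C,\qquad h=\frac{\sum_ah_{a,j_a}Q_a+(C-1)\prod_aQ_a}{b+C-1}.
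\end{equation}
For even $d\ge2$, join $b^r$ paths of length $d/2$ at a common center, and place the agents of the depth-$r$ instance at the tips. Every other node has a single policy of value zero. This graph has diameter $d$ and $N=1+b^rd/2$ nodes.

\begin{thm}[Necessary number of rounds]\label{thm:lower}
Consider any randomized algorithm in which each agent sends out at most $B$ of its own policies. Computation, queries and all other message contents are unrestricted. If $W\ge Crb^r(B+1)$ and $T<rd$, then for some choice of keys the utility above, which is a coverage utility, has $\E f(\bar\cP)\le4\fs/C$.
\end{thm}

For fixed $C$ and growing $r$ we have $r=\Theta(\log(N/d)/\log\log(N/d))$. The bound $B$ may be any function of $N$.

\section{Conclusion}
We reduced the factor $N^2$ in the number of rounds of maximum consensus continuous greedy to a polylogarithmic one, keeping the optimal ratio, polynomial time and independence of the number of policies. For coverage utilities, fixed accuracy and $d\le N^{1-\Omega(1)}$, the worst-case number of rounds is $\Theta(d\log N/\log\log N)$. For general utilities a factor $\log\log N$ remains open, and we do not know whether $O(d\log N)$ rounds are possible with a polynomial dependence on $1/\varepsilon$. When $d$ is close to $N$, the sequential bound $O(N/\varepsilon)$ is still the better one.

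\begin{thebibliography}{99}\small
\bibitem{FNW} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \emph{Math. Programming Study}, vol. 8, 1978.
\bibitem{V} J. Vondr\'ak, ``Optimal approximation for the submodular welfare problem in the value oracle model,'' STOC, 2008.
\bibitem{MSV} V. Mirrokni, M. Schapira, and J. Vondr\'ak, ``Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions,'' EC, 2008.
\bibitem{Robey} A. Robey, A. Adibi, B. Schlotfeldt, G. J. Pappas, and H. Hassani, ``Optimal algorithms for submodular maximization with distributed constraints,'' arXiv:1909.13676.
\bibitem{RK} N. Rezazadeh and S. S. Kia, ``Multi-agent maximization of a monotone submodular function via maximum consensus,'' arXiv:2011.14499.
\bibitem{RK2} N. Rezazadeh and S. S. Kia, ``Distributed strategy selection: A submodular set function maximization approach,'' arXiv:2107.14371.
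\bibitem{GKSS} A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh, ``A Poisson process for submodular maximization,'' arXiv:2605.03071.
\bibitem{HMM} M. Hajiaghayi, D. Mittal, and M. Monemizadeh, ``Optimal streaming submodular maximization over matroids and knapsacks,'' arXiv:2612.11684.
\bibitem{BRS} E. Balkanski, A. Rubinstein, and Y. Singer, ``An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model,'' arXiv:1811.03093.
\bibitem{CQ} C. Chekuri and K. Quanrud, ``Parallelizing greedy for submodular set function maximization in matroids and beyond,'' arXiv:1811.12568.
\bibitem{ENV} A. Ene, H. L. Nguyen, and A. Vladu, ``Submodular maximization with matroid and packing constraints in parallel,'' arXiv:1808.09987.
\bibitem{KMVV} R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani, ``Fast greedy algorithms in MapReduce and streaming,'' \emph{ACM Trans. Parallel Comput.}, 2015.
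\bibitem{AK} S. Assadi and S. Khanna, ``Tight bounds on the round complexity of the distributed maximum coverage problem,'' arXiv:1801.02793.
\bibitem{MKSK} B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause, ``Distributed submodular maximization: Identifying representative elements in massive data,'' NIPS, 2013.
\bibitem{BF} N. Buchbinder and M. Feldman, ``Extending the extension: Deterministic algorithm for non-monotone submodular maximization,'' STOC, 2025.
\bibitem{CK} A. Chakrabarti and S. Kale, ``Submodular maximization meets streaming: Matchings, matroids, and more,'' arXiv:1309.2038.
\bibitem{BV} A. Badanidiyuru and J. Vondr\'ak, ``Fast algorithms for maximizing submodular functions,'' SODA, 2014.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{SK} R. Sinkhorn and P. Knopp, ``Concerning nonnegative matrices and doubly stochastic matrices,'' \emph{Pacific J. Math.}, 1967.
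\bibitem{BCS} R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman, ``A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds,'' \emph{J. ACM}, 2017.
\bibitem{CH} D. Chakrabarty and Z. Huang, ``Testing coverage functions,'' ICALP, 2012.
\end{thebibliography}

\section*{Appendix A: Proof of the Results in Sections~\ref{sec:main} and~\ref{sec:example}}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Consider a block of length $2^\ell$, $\ell\ge1$, with entry set $\cB$ and halves $\cB',\cB''$. Since $\psi(\cB'|\cZ_\ell)+\psi(\cB''|\cZ_\ell)\ge\psi(\cB|\cZ_\ell)$,
\begin{align*}
&D(\cB'\cup\cZ_\ell)+D(\cB''\cup\cZ_\ell)-D(\cB\cup\cZ_\ell)-D(\cZ_\ell)\\
&\qquad\le\phi_t(\cB'|\cZ_\ell)+\phi_t(\cB''|\cZ_\ell)-\phi_t(\cB|\cZ_\ell)
\le\sum_{j\text{ in the block}}\Big[\phi_t(v_j|\cZ_\ell)-\phi_t\big(v_j|\cZ_\ell\cup\cB^-_\ell(j)\big)\Big].
\end{align*}
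The last step applies subadditivity to the halves and expands $\phi_t(\cB|\cZ_\ell)$ entry by entry.

Put $\cZ_0=\emptyset$ and $A_\ell=\frac1M\sum_\cB D(\cB\cup\cZ_\ell)$, where the sum is over the $M/2^\ell$ blocks of length $2^\ell$. The function $D$ is monotone and $\cZ_{\ell-1}\subseteq\cZ_\ell$. Summing the inequality above over the blocks therefore gives
\[
A_{\ell-1}-A_\ell\le2^{-\ell}D(\cZ_\ell)+\frac1M\sum_{j=1}^M\Big[\phi_t(v_j|\cZ_\ell)-\phi_t\big(v_j|\cZ_\ell\cup\cB^-_\ell(j)\big)\Big].
\]
Now sum over $\ell$, and use $A_0=\frac1M\sum_j(\phi_t(v_j)-\psi(v_j))$ and $A_L\le D(\cP)/M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
The index $J$ and the memory coin of agent $i$ in stage $t$ are independent of the earlier stages, of its current list, and of $\psi_{i,t}$.

Since $\cZ^0_\ell=\emptyset$ and $\phi_R\ge0$, rearranging the sum gives
\[
\sum_tD_t(\cZ^t_\ell)\le\sum_t\big[\phi_{t+1}(\cZ^{t+1}_\ell)-\phi_{t+1}(\cZ^t_\ell)\big].
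\]
A term on the right vanishes unless the memory is updated. In that case it is at most the sum of $\psi_{i,t}(v_j)$ over the $2^\ell$ positions in the block of $J$. Its expectation is thus at most $\beta2^\ell\,\E\psi_{i,t}(p_{i,t})$. This proves~\eqref{eq:memA}.

Next, let $\Psi_t=\frac1L\sum_{\ell=1}^L\phi_t(o|\cZ^t_\ell)$. This sequence is nonincreasing, and $0\le\Psi_t\le\phi_t(o)\le\fs$. Condition on the earlier stages and the current list, which determine $\gamma_t$ and $\Delta_t$. As $\phi_{t+1}\preceq\phi_t$ and $\cB^-_\ell(J)\subseteq\cB_\ell(J)$, the conditional expectation of $\Psi_t-\Psi_{t+1}$ is at least $\beta\Delta_t/L$. Moreover, $\gamma_t\le\min\{1,\omega/x\}$ whenever $0<x\le\Psi_t$. Hence
\[
\frac\beta L\,\E\sum_t\gamma_t\Delta_t\le\E\sum_t\gamma_t(\Psi_t-\Psi_{t+1})\le\int_0^{\fs}\min\{1,\omega/x\}\,\mathrm dx=\omega\Big(1+\ln\frac\fs\omega\Big).\qedhere
\]
\end{proof}

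\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given all announcements, apply Lemma~\ref{lem:round} with $k=q=R$ to one agent after another. It shows that the final selection has expected value at least $F_R$. In particular $F_R\le\fs$, and it suffices to bound $\E F_R$.

We first account for sampling. A one-sample estimate of a score lies in $[-L\fs,\fs]$. By Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables, the largest absolute estimation error over $\cP_i$ has expectation at most
\[
(L+1)\fs\sqrt{\frac{\ln(2|\cP_i|)}{2K_i}}\le\frac\fs{2NR}.
\]
Therefore $\sigma_{i,t}=\frac1M\sum_j\max\{0,s_j(o_i)-s_j(v_j)\}$ has expectation at most $\fs/(NR)$.

Let $\omega_i=f(o_i|\{o_1,\dots,o_{i-1}\})$. Then $\sum_i\omega_i=\fs$, and $\phi_t\preceq f$ gives
\begin{equation}\label{eq:bench}
\sum_i\min\{\omega_i,\phi_t(o_i)\}\ge\sum_i\phi_t(o_i|\{o_1,\dots,o_{i-1}\})=\phi_t(\cS^\star)\ge\fs-F_t.
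\end{equation}
Take $\gamma_{i,t}$ and $\Delta_{i,t}$ from Proposition~\ref{prop:memory} with $o=o_i$ and $\omega=\omega_i$, setting $\gamma_{i,t}=0$ if $\omega_i=0$. Let $\bar\psi_{i,t}$ be the average of $\psi_{i,t}$ over the list of agent $i$, so that $\E\bar\psi_{i,t}=\E\psi_{i,t}(p_{i,t})$. Since $\phi_t-\psi_{i,t}\le D_t$, Lemma~\ref{lem:list} and~\eqref{eq:gain} give
\[
\bar\psi_{i,t}\ge\phi_t(o_i)-\Delta_{i,t}-\zeta_{i,t},\qquad
\zeta_{i,t}=\sigma_{i,t}+\sum_{\ell=1}^L2^{-\ell}D_t(\cZ^t_\ell)+\frac{F_{t+1}-F_t}M\ge0,
\]
where the memory is that of agent $i$. Because $\bar\psi_{i,t}\ge0$ and $0\le\gamma_{i,t}\le1$,
\[
\bar\psi_{i,t}\ge\gamma_{i,t}\bar\psi_{i,t}\ge\min\{\omega_i,\phi_t(o_i)\}-\gamma_{i,t}\Delta_{i,t}-\zeta_{i,t}.
\]
Put $\delta_t=\E\sum_i(\gamma_{i,t}\Delta_{i,t}+\zeta_{i,t})\ge0$. By~\eqref{eq:gain} and~\eqref{eq:bench},
\[
\fs-\E F_{t+1}\le\Big(1-\frac1R\Big)(\fs-\E F_t)+\frac{\delta_t}R,
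\qquad\text{so}\qquad
\fs-\E F_R\le\frac\fs\e+\frac1R\sum_t\delta_t.
\]

It remains to bound the four parts of $\sum_t\delta_t$. The distribution $(\omega_i/\fs)_i$ has entropy at most $\ln N$, so by~\eqref{eq:memB} the penalties contribute at most $L(1+\ln N)\fs/\beta$. Sampling contributes at most $\fs$. The memory terms contribute at most $\beta LR\fs$ by~\eqref{eq:memA} and~\eqref{eq:gain}. They also contribute at most $N\fs$, because $D_t\le F_{t+1}-F_t$. The last terms contribute at most $N\fs/M\le\fs$. Adding these bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exhaust}]
Let $m$ be the value of $m_i(\cS)$ after the $H$ stages, and suppose the conclusion fails. The thresholds run from $m_i(\emptyset)\ge m$ down to at most $\fs/(q^2N)<m$. So some threshold satisfies $\theta m<\tau\le m$. It has a candidate in all $H$ stages, and $b<\theta\tau$. Also $\tau>\fs/(q^2N)$, so Lemma~\ref{aux:color}(c) gives $g(\cS)\le\frac32\fs\le(M-1)\tau$ throughout.

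Number the stages $1,\dots,H$. Let $\varphi_t$ and $\varphi_{t+1}$ be the functions~\eqref{eq:trunc} for this $\tau$ at the start and end of stage $t$. By Lemma~\ref{aux:trunc}, they are utilities bounded by $M$, their singleton values are at most $1$, and $\varphi_{t+1}\preceq\varphi_t$. Each entry $v$ of the list of stage $t$ satisfies
\begin{equation}\label{eq:killed}
\varphi_t(v)=1,\qquad\varphi_{t+1}(v)\le\theta.
\end{equation}

\emph{The potential.} Let $(\cX^t_\ell)_{\ell\in\mathbb Z}$ be the cascade of this list, as defined in Appendix~B, drawn independently for different $t$. Define
\[
\Phi_t=\sum_{\ell\ge0}2^{-\ell}\,\E\varphi_t(\cX^t_\ell)\in[0,L+2].
\]
For every candidate $v$ of stage $t$, the greedy choice of the list gives
\begin{equation}\label{eq:greedy}
\sum_{\ell=0}^L\E\varphi_t(v|\cX^t_\ell)\le\frac1M\sum_{j=1}^M\sum_{\ell=0}^L\varphi_t(v_j|\cB^-_\ell(j))=\sum_{\ell=0}^L2^{-\ell}\E\varphi_t(\cX^t_\ell)\le\Phi_t.
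\end{equation}
Let $r=8q$ and $W=2^r$. We show that in any $W$ consecutive stages, some potential is at least $1$ below the first. Since $H=W(L+3)$, applying this $L+3$ times contradicts $0\le\Phi_t\le L+2$.

Relabel the window as $1,\dots,W$. For $1\le t\le W+1$, put $\cY^t_\ell=\bigcup_{s=t}^W\cX^s_{\ell-r}$. Each $\cY^t$ is a cascade, and $\cY^{W+1}$ is empty. We estimate $\Sigma=\sum_{\ell\ge0}2^{-\ell}\E\varphi_1(\cY^1_\ell)$ in two ways, writing $I_\psi(\cX,\cY)=\psi(\cX)+\psi(\cY)-\psi(\cX\cup\cY)$.

\emph{Lower estimate.} Since $\cY^t_{\ell+r}=\cX^t_\ell\cup\cY^{t+1}_{\ell+r}$ and $\varphi_{t+1}\preceq\varphi_t$,
\[
\varphi_t(\cY^t_{\ell+r})\ge\varphi_t(\cX^t_\ell)+\varphi_{t+1}(\cY^{t+1}_{\ell+r})-I_{\varphi_{t+1}}(\cX^t_\ell,\cY^{t+1}_{\ell+r}).
\]
Sum over $t$, take expectations, multiply by $2^{-\ell}/W$, and sum over $\ell\ge-r$. By~\eqref{eq:killed}, we have $2^{-\ell}\E\varphi_t(\cX^t_\ell)=1$ for $\ell<0$, and Lemma~\ref{aux:overlap} bounds the overlap terms. We obtain
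\[
\Sigma\ge\frac1W\sum_{t=1}^W\Phi_t+r-(3+r\theta)=\frac1W\sum_{t=1}^W\Phi_t+5.
\]

\emph{Upper estimate.} Let $\cX$ be an independent copy of $\cX^1$. For $0\le\ell\le L$, write
\[
\varphi_1(\cY^1_\ell)=\varphi_1(\cY^1_\ell|\cX_\ell)+I_{\varphi_1}(\cX_\ell,\cY^1_\ell).
\]
By subadditivity, $2^{-\ell}\E\varphi_1(\cY^1_\ell|\cX_\ell)$ is at most the average of $\E\varphi_1(v|\cX_\ell)$ over all entries $v$ of the $W$ lists. These entries were all candidates in the first stage of the window. By~\eqref{eq:greedy}, the first terms thus contribute at most $\Phi_1$ to $\Sigma$. The overlap terms contribute at most $3$, by Lemma~\ref{aux:overlap} with no shift. The indices $\ell>L$ contribute at most $\sum_{\ell>L}2^{-\ell}M=1$. So $\Sigma\le\Phi_1+4$.

Together the two estimates give $\frac1W\sum_t\Phi_t\le\Phi_1-1$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $\sigma=\fs/(q^2N)$. At the end of a stage, an accepted element has marginal value zero, and a rejected one has marginal value at most the bar it faced.

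Let $G_i$ be the total gain of agent $i$ in the opening phase. Its bar in that phase never exceeds $qG_i$, so Lemma~\ref{lem:exhaust} gives $\kappa_i\le4(qG_i+\sigma)$. By Lemma~\ref{aux:color}(c), $\sum_iG_i\le\frac32\fs$. Hence $\sum_i\kappa_i\le7q\fs$.

Consider a pass that ends with the set $\cS$. We claim that the gain of agent $i$ in this pass is at least
\[
\theta^2m_i(\cS)-\sigma-\kappa_i/q^3.
\]
If its element is accepted in the first period, this follows from $m_i(\cS)\le\kappa_i$. If it is accepted in a later period $a$, the gain exceeds $a\kappa_i/q^3$, while Lemma~\ref{lem:exhaust} applied to the preceding period gives $\theta^2m_i(\cS)\le(a+1)\kappa_i/q^3+\sigma$. If none is accepted, the same lemma applied to the last period gives $\theta^2m_i(\cS)\le\sigma$.

Let $g_k$ be the value of $g(\cS)$ after $k$ passes. Sum the claim over the agents, and use Lemma~\ref{aux:color}(a) together with $\theta^2(1+1/q)\le1$. This gives
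\[
g_k-g_{k-1}\ge\frac{\theta^2\fs-g_k}q-\frac{8\fs}{q^2}\ge\frac1q\Big(\Big(1-\frac{10}q\Big)\fs-g_k\Big).
\]
Since $g_0\ge0$ and $(1+1/q)^{-(q-1)}\le(1+1/q)^2/\e\le1/\e+1/q$, it follows that
\[
g_{q-1}\ge\Big(1-\frac{10}q\Big)\Big(1-\frac1\e-\frac1q\Big)\fs\ge\Big(1-\frac1\e-\frac8q\Big)\fs.
\]
Lemma~\ref{aux:color}(b) and (c) yield $f(\bar\cP)\ge g_{q-1}/(1+1/q)\ge(1-1/\e-9/q)\fs$. The number of stages is $H+(q-1)q^3H\le q^4H$. In each stage an agent builds $O(q\log(qN))$ lists of length $M=O(q^2N)$, which gives the remaining bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
By induction, $\sum_i\pi_{iu}=1$ at every point. Consequently $1\le z_u\le\e^\eta$, $y_u\le\e^\eta$ and $\pi_{iu}\ge\underline\pi$.

To bound the number of replacements, consider
\[
\sum_uw_u\int_0^{x_{iu}}\max\{0,\ \eta\rho_u-\ln_+(x/\pi_{iu})\}\,\mathrm dx\in[0,\eta\mu_i].
\]
Each integrand is $1/\underline\pi$-Lipschitz. A replacement changes $x_{iu}$ by $\pm1/M$ on points of total weight at most $2\mu_i$. It therefore raises this quantity by at least $\frac{\mu_i}{NRM}-\frac{\mu_i}{M^2\underline\pi}\ge\frac{\mu_i}{2NRM}$. So an agent makes at most $2\eta NRM$ replacements per stage. When it stops, averaging over its entries gives
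\begin{equation}\label{eq:stop}
\sum_uw_u(\eta\rho_u-a_{iu})x_{iu}\ge c_i(o_i)-\frac\fs{NR}.
\end{equation}

Dropping the indices $i,u$, we next claim that
\begin{equation}\label{eq:point}
\eta\rho\min\{x,\pi\e^{\eta\rho}\}\ge(\eta\rho-a)x+\pi(\e^a-1).
\end{equation}
If $x\le\pi$, then $a=0$ and equality holds. Otherwise the minimum equals $\pi\e^a$, and either $x=\pi\e^a$ or $a=\eta\rho$. In both cases~\eqref{eq:point} reduces to $a\e^a\ge\e^a-1$.

Let $\cU^\star$ be the set of points covered by $\cS^\star$. Assign each $u\in\cU^\star$ to an agent $i(u)$ whose optimal policy covers it. At the start of stage $t\in\{0,\dots,R\}$, define
\[
G_t=\sum_uw_u(1-\rho_u),\qquad\Pi_t=\sum_{u\in\cU^\star}w_u\ln\frac1{\pi_{i(u)u}}\in\big[0,(\lambda-2+\eta)\fs\big].
\]
By~\eqref{eq:shares}, the logarithm of $\pi_{iu}$ increases by at least $a_{iu}-(z_u-1)-1/R$ in a stage. Sum~\eqref{eq:point} over $i$ and $u$ with weights $w_u$, apply~\eqref{eq:stop}, and discard nonnegative terms. This gives
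\begin{align*}
\eta\sum_uw_u\rho_uy_u&\ge\sum_{u\in\cU^\star}w_u\big(\eta\rho_u-a_{i(u)u}+z_u-1\big)-\frac\fs R\\
&\ge\eta(\fs-G_t)-(\Pi_t-\Pi_{t+1})-\frac{2\fs}R.
\end{align*}
Let $\nu=1/(R+\e^\eta)$. From $1-\e^{-x}\ge x/(1+x)$ and $y_u\le\e^\eta$ we get $G_{t+1}-G_t\ge\nu\sum_uw_u\rho_uy_u$. Solving the resulting recursion,
\[
\fs-G_R\le(1-\nu)^R\fs+\frac\nu\eta\sum_{t=0}^{R-1}(1-\nu)^{R-1-t}(\Pi_t-\Pi_{t+1})+\frac{2\fs}{\eta R}.
\]
The weights in the sum increase to $1$, so summation by parts bounds the sum by $\max_t\Pi_t$. Also $(1-\nu)^R\le\e^{-\nu R}\le1/\e+\e^\eta/R$. Therefore
\[
1-\frac{G_R}\fs\le\frac1\e+\frac1R\Big(\sqrt\lambda+1+\frac{2\lambda}{\ln\lambda}\Big)\le\frac1\e+\frac{4\lambda}{R\ln\lambda}.
\]
Finally, let $\bar x_{iu}$ be the average of $x_{iu}$ over the stages. The selection misses $u$ with probability $\prod_i(1-\bar x_{iu})\le\exp(-\sum_i\bar x_{iu})$, which is at most the final $\rho_u$. Hence $\E f(\bar\cP)\ge G_R$.
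\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the functions of the form $\cX\mapsto\mathbb P[\cX\cap\mathcal H=\emptyset]$, where $\mathcal H$ is a random set of policies. They include the constant $1$ and are closed under products and convex combinations. So $h$ has this form, and $f$ is a coverage utility whose points are the outcomes of $\mathcal H$.

\emph{What a query reveals.} On a set of policies from a single group $a$, formula~\eqref{eq:hard} becomes
\[
h=\frac{b-1+C\prod_{j=1}^W\big((C-1+h_{a,j})/C\big)}{b+C-1}.
\]
By induction, every policy of a tip has value $1$, and the value of a set of policies of a single tip does not depend on any key.

Each tip has one key at each level $1,\dots,r$ of the recursion. Call one of its policies \emph{$k$-correct} if its first $k$ coordinates equal the first $k$ of these keys. We have the following property.
\begin{quote}
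$(*)$ If all $(k-1)$-correct policies in $\cX$ belong to one tip, then $f(\cX)$ does not depend on the keys of levels $k,\dots,r$.
\end{quote}
The case $k=1$ was just shown. The general case follows by induction, since the deeper keys enter~\eqref{eq:hard} only through the functions $h_{a,j_a}$.

\emph{Values of selections.} The $r$-correct policies together have value $b^r$, since they give $Q_a=1$ at every level. Hence $\fs=b^r$. At depth $k$, write $f_{a,j}=V_{k-1}(1-h_{a,j})$. Using $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$, we get
\[
f\le\sum_af_{a,j_a}+\frac1C\sum_a\sum_{j\ne j_a}f_{a,j}+(C-1)V_{k-1}.
\]
By induction and subadditivity, a set $\cX$ with no $r$-correct policy satisfies $f(\cX)\le|\cX|/C+V_r-b^r$. Since $V_r\le b^r\e^{1/C}\le b^r(1+2/C)$, a selection with no $r$-correct policy has value at most $3\fs/C$.

\emph{One level per $d$ rounds.} Fix the algorithm's random bits. Say that a tip \emph{releases} a policy when it first sends it out, and count its final selection as released by round $T+1\le rd$. Let $E_k$ be the event that no $k$-correct policy is released by round $kd$. The event $E_0$ always holds.

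Any two tips are at distance $d$. So a query that can influence a release at tip $i$ by round $kd$ contains only worthless policies, policies released by round $(k-1)d$, and policies of one tip. That tip is the querying node if this node is a tip, and is $i$ otherwise. On $E_{k-1}$, property $(*)$ applies to all such queries. The releases up to round $kd$ then coincide with those of the run in which all keys of levels $k,\dots,r$ are reset to $1$.

That run is independent of the level-$k$ keys and releases at most $b^r(B+1)$ policies. Thus $\mathbb P[E_{k-1}\setminus E_k]\le b^r(B+1)/W$, and $\mathbb P[E_r]\ge1-1/C$. The expected value over the keys and the random bits is therefore at most $4\fs/C$. The same bound holds for some fixed choice of keys.
\end{proof}

\section*{Appendix B: Auxiliary Results}
The first two lemmas use the notation of Section~\ref{sec:det}.

\begin{aux}\label{aux:color}
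\textup{(a)} Every $\cS\subseteq\cQ$ satisfies $\sum_im_i(\cS)\ge\frac1q\big(\fs-(1+1/q)g(\cS)\big)$.

\textup{(b)} If $\cS'\subseteq\cQ$ has at most $q$ elements per agent, a feasible set $\bar\cP$ with $f(\bar\cP)\ge g(\cS')$ can be computed deterministically with $O(qN2^{q^2})$ queries.

\textup{(c)} Throughout the process, $g(\cS)\le(1+1/q)g(\cS')\le\frac32\fs$, where $\cS'$ is the final kept set.
\end{aux}
\begin{proof}
(a) For each color $c$,
\[
\sum_ig((o_i,c)|\cS)=\frac1q\sum_i\E f(o_i|\cS_{\Gamma\cup c})\ge\frac1q\big(\fs-\E f(\cS_{\Gamma\cup c})\big).
\]
The map $\Gamma\mapsto f(\cS_\Gamma)$ is a utility, so
\[
\sum_c\E\big[f(\cS_{\Gamma\cup c})-f(\cS_{\Gamma\setminus c})\big]=q\,\E\sum_c\big[f(\cS_\Gamma)-f(\cS_{\Gamma\setminus c})\big]\le q\,g(\cS).
\]
One of the $q^2$ colors therefore has $\E f(\cS_{\Gamma\cup c})\le(1+1/q)g(\cS)$.

(b) Treat the agents in order. Let $\cX$ be the policies already selected, and let $\cS''$ be the elements of $\cS'$ that belong to later agents. Put $\cY=\cX\cup\cS''_\Gamma$. Conditioning on $c\in\Gamma$ can only enlarge $\cY$, so Lemma~\ref{lem:round} applies to the elements of the current agent. Selecting among their policies the $p$ that maximizes $\E f(\cY\cup p)$ does not decrease the expected value, which starts at $g(\cS')$. Agents with no element select arbitrarily at the end.

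(c) The final value of $g(\cS)$ is the sum of all gains. By the rule of the opening phase, the discarded gains of an agent total at most $1/q$ times its last gain in that phase. By submodularity, the kept gains total at most $g(\cS')$. Finally, $g(\cS')\le\fs$ by (b).
\end{proof}

\begin{aux}\label{aux:trunc}
Let $\cS\subseteq\mathcal T\subseteq\cQ$ and $g(\mathcal T)\le(M-1)\tau$. Then $\varphi_\cS$ is a utility bounded by $M$, it satisfies $\varphi_\cS(v)=\min\{1,g(v|\cS)/\tau\}$, and $\varphi_{\mathcal T}\preceq\varphi_\cS$.
\end{aux}
\begin{proof}
Regard a pair $(\cX,\cS)$ as a subset of the disjoint union of $\cQ_i$ and a copy of $\cQ$. The function $g(\cX\cup\cS)/\tau$ is a utility on this ground set. So is
\[
G(\cX,\cS)=\min_{\cY\subseteq\cX}\big(g(\cY\cup\cS)/\tau+|\cX|-|\cY|\big).
\]
For submodularity, use the union and intersection of two minimizers. For monotonicity, intersect a minimizer with the smaller set. Truncating a utility at $M$ gives a utility, and $\varphi_\cS(\cX)$ is the marginal value of $(\cX,\emptyset)$ given $(\emptyset,\cS)$ for $\min\{M,G\}$. This shows that $\varphi_\cS$ is a utility and that $\varphi_{\mathcal T}\preceq\varphi_\cS$. The other claims are read off from~\eqref{eq:trunc}.
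\end{proof}

A \emph{cascade} is a family $(\cX_\ell)_{\ell\in\mathbb Z}$ of random sets with $\E|\cX_\ell|\le2^\ell$, such that $\cX_{\ell+1}$ has the law of a union of two possibly dependent sets, each having the law of $\cX_\ell$.

The \emph{cascade of a list} of length $2^L$ is defined using a uniformly random position $J$. For $0\le\ell\le L$, put $\cX_\ell=\cB_\ell(J)$. For $\ell>L$, take all entries. For $\ell<0$, take $\{v_J\}$ with probability $2^\ell$ and $\emptyset$ otherwise. To split $\cX_{\ell+1}$ as required, use its two halves in random order if $0\le\ell<L$, and two copies of itself if $\ell\ge L$. If $\ell<0$, assign its element, if any, to one of the two sets by a fair coin.

\begin{aux}\label{aux:overlap}
Let $\psi$ be a utility with singleton values at most $1$, and let $\cX,\cY$ be independent cascades. Suppose that every element that can occur in $\cX$ has value at most $\theta\le1$. Then for every integer $r\ge0$,
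\[
\sum_{\ell\in\mathbb Z}2^{-\ell}\,\E I_\psi(\cX_\ell,\cY_{\ell+r})\le3+r\theta,
\]
where $I_\psi(\cX,\cY)=\psi(\cX)+\psi(\cY)-\psi(\cX\cup\cY)\ge0$.
\end{aux}
\begin{proof}
Denote the sum by $\Lambda(r)$, for any $r\in\mathbb Z$. It converges, because $I_\psi$ is bounded and vanishes unless both sets are nonempty, an event of probability at most $2^{2\ell+r}$.

Put $c_\ell=2^{-\ell}\E\psi(\cX_\ell|\cY_{\ell+r+1})\in[0,\theta]$. Splitting $\cX_\ell$ and using subadditivity gives $2^{-\ell}\E\psi(\cX_\ell|\cY_{\ell+r})\le c_{\ell-1}$. Hence
\[
2^{-\ell}\big[\E I_\psi(\cX_\ell,\cY_{\ell+r+1})-\E I_\psi(\cX_\ell,\cY_{\ell+r})\big]\le c_{\ell-1}-c_\ell.
\]
Telescoping yields $\Lambda(r+1)-\Lambda(r)\le\theta$.

Exchanging the two cascades replaces $\Lambda(r)$ by $2^r\Lambda(-r)$ and $\theta$ by $1$. The same inequality at $r=-1$ then reads $\Lambda(0)-\Lambda(1)/2\le1$. Combined with $\Lambda(1)\le\Lambda(0)+\theta$, this gives $\Lambda(0)\le2+\theta\le3$. Therefore $\Lambda(r)\le3+r\theta$ for all $r\ge0$.
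\end{proof}

\end{document}
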